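# Unbiased and rate-optimal estimation of the leave-one-out cross-validation variance for Bayesian normal models when the observations have different means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sivula, Magnusson and Vehtari constructed an unbiased estimator for the variance of the leave-one-out cross-validation (LOO-CV) estimator for a Bayesian normal model with fixed variance. They assume that the $n\ge4$ observations have a common mean, which imposes $n-1$ linear restrictions on the mean vector. We ask how many restrictions are needed. For unbiasedness, one is enough. We give an explicit estimator, for every normal model with fixed variance and every comparison of two such models, provided that at least four observations have leverage below one. The only exception is the additive $2\times2$ layout, and for designs with an intercept these conditions cannot be weakened. For accuracy, the critical number is $\sqrt n$. With $r$ restrictions and under moment conditions, the minimax relative mean squared error for the least favourable design is of order $\min(1,n/r^2)$, and the unbiased estimator attains this rate above the threshold.

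## 1 Introduction

LOO-CV estimates of predictive performance are usually reported with a standard error. The customary standard error treats the pointwise terms as independent and can be badly calibrated (Sivula et al., 2020). Bengio and Grandvalet (2004) showed that no variance estimator is unbiased for all models and losses. Sivula et al. (2022) showed that an unbiased estimator can nevertheless exist for a given model. They treated the normal location model with fixed variance, for $n\ge4$ independent observations that share their first four moments, and proposed extending the approach to more complex settings.

In regression and hierarchical modelling the observations do not share a mean. One knows at most that the mean vector satisfies some number $r$ of linear restrictions, and a flexible specification makes $r$ small. We ask how few restrictions suffice, first for an unbiased estimator of the LOO-CV variance and then for an accurate one.

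The variance depends on the third and fourth cumulants of the errors. The classical unbiased estimators of these cumulants are functions of the least squares residuals (Anscombe, 1961; Pukelsheim, 1980; McCullagh and Pregibon, 1987). They can fail to exist even when $r=n/2$, because the residuals of paired observations do not identify the skewness. Another line of work multiplies residuals by observations, an idea that goes back at least to Anderson (1962). Kline et al. (2020) and Anatolyev and Sølvsten (2023) use it to estimate variances of quadratic forms. They allow unequal error variances, which we do not, but their forms have zero diagonal, so the higher cumulants do not enter. The unbiased estimator of Anatolyev and Sølvsten also requires the design to keep its rank when any three observations are deleted. This forces $r\ge3$ and excludes groups of size two or three. To our knowledge, neither an exact existence condition nor the minimax rate has been given for our problem.

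Section 1.1 sets up the problem. Section 2 constructs the estimator and classifies the designs for which it exists. Section 3 determines its accuracy and gives a matching lower bound. Section 4 works out three examples, and Section 5 discusses the results.

### 1.1 Problem setting

The true data generating mechanism is
$$y=\mu+\varepsilon,\qquad \mu\in\mathcal X. \tag{1}$$
The *design* $\mathcal X$ is a known subspace of $\mathbb R^n$ with codimension $r\ge1$. The errors $\varepsilon_i$ are mutually independent with mean zero, common variance $\sigma^2$, and common third and fourth cumulants $\kappa_3,\kappa_4$. They need not be identically distributed. An estimator is *unbiased* if it has the correct expectation under every such mechanism.

The applied model, which need not be related to $\mathcal X$, is
$$y\mid\theta\sim \mathrm N(\theta,\sigma_{\mathrm m}^2I),\qquad \theta\sim \mathrm N(0,\Sigma_0), \tag{2}$$
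with $\sigma_{\mathrm m}^2$ and $\Sigma_0$ fixed. This covers linear, hierarchical and Gaussian process regression with fixed hyperparameters. The setting of Sivula et al. (2022) is $\mathcal X=\operatorname{span}(\mathbf 1)$ and $\Sigma_0=\sigma_0^2\mathbf 1\mathbf 1^\top$.

Put $Q=(\sigma_{\mathrm m}^2I+\Sigma_0)^{-1}$. The LOO predictive distribution of $y_i$ is normal with mean $y_i-(Qy)_i/Q_{ii}$ and variance $1/Q_{ii}$ (Sundararajan and Keerthi, 2001). Hence
$$\widehat{\mathrm{elpd}}_{\mathrm{LOO}}=\sum_i\log p(y_i\mid y_{-i})=y^\top Ay+\text{const},\qquad A=-\tfrac12Q\operatorname{diag}(Q)^{-1}Q. \tag{3}$$
When two models are compared, $A$ is a difference of two such matrices. We therefore allow any symmetric $A\ne0$.

Write $d_U$ for the diagonal of a matrix $U$, regarded as a vector. For symmetric $U,U'$, the standard formula for quadratic forms is
$$\operatorname{Cov}(y^\top Uy,y^\top U'y)=4\sigma^2\,U\mu\cdot U'\mu+2\sigma^4\operatorname{tr}UU'+2\kappa_3(d_U\cdot U'\mu+d_{U'}\cdot U\mu)+\kappa_4\,d_U\cdot d_{U'}. \tag{4}$$
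Our target is thus
$$V=\operatorname{Var}\big(\widehat{\mathrm{elpd}}_{\mathrm{LOO}}\big)=4\sigma^2|A\mu|^2+2\sigma^4\|A\|_F^2+4\kappa_3\,d_A\cdot A\mu+\kappa_4|d_A|^2. \tag{5}$$

Throughout, $H$ is the orthogonal projection onto $\mathcal X$, $M=I-H$, and $m=d_M$. So $1-m_i$ is the leverage of observation $i$, and $\sum_im_i=r$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for entrywise products and powers, and $e_i$ for the standard basis vectors.

## 2 Unbiased variance estimator for a general design

We start from an estimator that is unbiased for normal errors and then correct it. Let $\hat y=Hy$, $s^2=|My|^2/r$ and $B=HA^2H$, and put
$$\widehat V_0=4s^2\,y^\top By+\gamma s^4,\qquad \gamma=\frac r{r+2}\big(2\|A\|_F^2-4\operatorname{tr}B\big).$$
Since $MB=0$ and $M\mu=0$, equation (4) gives
$$V-\mathrm E\widehat V_0=\kappa_3\,g\cdot\mu+\kappa_4\,g_0, \tag{6}$$
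where
$$g=4HAd_A-\frac8rBm,\qquad g_0=|d_A|^2-\frac4r\,m\cdot d_B-\frac{\gamma|m|^2}{r^2}.$$

The correction is built from two statistics,
$$\begin{aligned}
Z_3(y)&=\sum_iy_i^3-\sum_i\hat y_i^3-3s^2\sum_im_i\hat y_i,\\
Z_4(y)&=\sum_iy_i^4-\sum_i\hat y_i^4-6s^2\sum_im_i\hat y_i^2-\frac{3r}{r+2}|m|^2s^4 .
\end{aligned}$$
Each is a power sum of the data minus its conditional expectation given $(\hat y,s^2)$ under normal errors. For $x=(a,a_0)\in\mathcal X\times\mathbb R$, let
$$W_x(y)=(a\cdot y)\,Z_3(y)+\tfrac14a_0Z_4(y).$$
The following quantities depend only on the design:
$$\begin{aligned}
z_i&=Z_3(e_i)=1-\sum_jH_{ij}^3-\frac3r\,m_i(Hm)_i,\qquad \nu_3=\sum_iz_i,\\
\nu_4&=\sum_iZ_4(e_i)=n-\sum_{i,j}H_{ij}^4-\frac6r\,m^\top(H\circ H)m-\frac{3|m|^4}{r(r+2)},\\
G&=3H\big(I-H\circ H-mm^\top/r\big)H .
\end{aligned}$$
They define a symmetric linear map on $\mathcal X\times\mathbb R$,
$$\Gamma(a,a_0)=\big(\nu_3a+Ga+a_0Hz,\;\; z\cdot a+\tfrac14\nu_4a_0\big). \tag{7}$$

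Call the design **exceptional** if fewer than four observations have leverage below one, or if its only restriction is $\mu_i+\mu_j=\mu_k+\mu_l$ for four distinct indices. The second case is the additive $2\times2$ layout, possibly with further unrestricted observations.

Lemma 2.1 gives the expectation of the correction. Lemma 2.2 shows that it can match any bias of the form (6), and Lemma 2.3 treats the exceptional designs. Proposition 2.4 combines them.

**Lemma 2.1.** *Under (1), $\mathrm E\,W_x(y)=\Gamma x\cdot(\kappa_3\mu,\kappa_4)$.*

*Proof.* See Appendix.

**Lemma 2.2.** *If the design is not exceptional, then $\Gamma$ is positive definite.*

*Proof.* See Appendix.

**Lemma 2.3.** *If the design is exceptional and $\mathbf 1\in\mathcal X$, then $\sigma^4$ has no unbiased estimator, even if the errors are assumed identically distributed.*

*Proof.* See Appendix.

**Proposition 2.4.**

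*(i) If the design is not exceptional, then for every $A$ the estimator*
$$\widehat V=\widehat V_0+W_x,\qquad x=\Gamma^{-1}(g,g_0), \tag{8}$$
*is unbiased for $V$.*

*(ii) If the design is exceptional and $\mathbf 1\in\mathcal X$, then for every $\sigma_{\mathrm m}^2$ and Lebesgue almost every positive definite $\Sigma_0$, the LOO-CV variance of model (2) has no unbiased estimator.*

*Proof.* Part (i) follows from (6) and Lemmas 2.1 and 2.2.

For (ii), regard (5) as a polynomial $V_A$ in $(\mu,\sigma^2,\kappa_3,\kappa_4)$. The polynomials of degree at most four that have unbiased estimators form a linear space $\mathcal E$. If $T$ were unbiased for $V_M=\operatorname{Var}|My|^2$, then $(|My|^4-T)/r^2$ would be unbiased for $\sigma^4$. So $V_M\notin\mathcal E$ by Lemma 2.3. Choose a linear functional $\Lambda$ that vanishes on $\mathcal E$ but not at $V_M$. Then $A\mapsto\Lambda(V_A)$ is a nonzero quadratic form.

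The map $\Sigma_0\mapsto A$ in (3) is real analytic on the connected set $\{\Sigma_0\succ-\sigma_{\mathrm m}^2I\}$. It is a local diffeomorphism at $\Sigma_0=0$, because the derivative of $Q\operatorname{diag}(Q)^{-1}Q$ at a scalar matrix is the invertible map $E\mapsto2E-\operatorname{diag}E$. Hence $\Lambda(V_A)$ is a nonzero analytic function of $\Sigma_0$, and it vanishes only on a null set. ∎

*Remark 1.* The estimator requires $O(n^3)$ operations and no refitting.

*Remark 2.* Give $\mu,\sigma^2,\kappa_3,\kappa_4$ the weights $1,2,3,4$. In a design that is not exceptional, every polynomial of weight four has an unbiased estimator. Indeed, the $W_x$ estimate all terms containing $\kappa_3$ or $\kappa_4$. Then $s^4$, $s^2F_2(\hat y)$ and $F_4(\hat y)$, with $F_k$ homogeneous of degree $k$, give in turn estimators of $\sigma^4$, $\sigma^2F_2(\mu)$ and $F_4(\mu)$. This covers the variance of the error $\widehat{\mathrm{elpd}}_{\mathrm{LOO}}-\mathrm{elpd}$ studied by Sivula et al. (2020), where elpd refers to an independent replicate of $y$.

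## 3 Accuracy of the estimator

For $K\ge1$, let $\mathcal P_K$ be the set of mechanisms (1) with $\sigma>0$ such that, for all $i$,
$$\mathrm E\,\varepsilon_i^8\le K\sigma^8,\qquad \operatorname{Cov}\begin{pmatrix}\varepsilon_i/\sigma\\ \varepsilon_i^2/\sigma^2\end{pmatrix}\succeq K^{-1}I,\qquad \sum_j\Big(\frac1n+\frac{m_j}r\Big)\frac{\mu_j^6}{\sigma^6}\le K. \tag{9}$$
The second condition keeps the errors away from two-point distributions, for which $V$ can vanish. The third holds for a suitable $K$ whenever the ratios $|\mu_j|/\sigma$ are bounded. Define
$$R(T)=\sup_{\mathcal P_K}\mathrm E\,(T/V-1)^2,\qquad R^*=\inf_TR(T),$$
where the infimum is over all estimators, biased or not. The model enters through
$$\lambda=\frac{\|AH\|^2}{\|A\|_F^2},\qquad \rho=\frac{|d_A|^2}{\|A\|_F^2}.$$

For $r\le n/2$, the *block design* has $r$ disjoint blocks of $2k$ observations, where $k=\lfloor n/(2r)\rfloor$. Its restrictions say that in each block the first $k$ means have the same sum as the last $k$.

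**Lemma 3.1.** *There is an absolute constant $r_0$ such that, for every $A$ and every design with $r\ge\max(r_0,\sqrt n)$,*
$$R(\widehat V)\le C_K\Big(\frac n{r^2}+\lambda\Big),$$
*where $C_K$ depends only on $K$.*

*Proof.* See Appendix.

**Lemma 3.2.** *There are absolute constants $K_0,c,C>0$ such that, for $K\ge K_0$, every $A$ and every design,*
$$R^*\ge c\Big(\frac1n+\lambda^2\Big)\qquad\text{and}\qquad R^*\ge\frac{c\rho^2}{1+J}-C\lambda .$$
*Here $J=rm_*\log(e/m_*)$ with $m_*=\max_im_i$. For the block design the second bound also holds with $J=r^2/n$.*

*Proof.* See Appendix.

**Proposition 3.3.** *Let $K\ge K_0$.*

*(i) Let $A$ come from a model (2) whose LOO predictive variances are at most $\sigma_{\mathrm m}^2/\tau$, for some $\tau>0$. For all $1\le r<n$,*
$$c\min\Big(1,\frac n{r^2}\Big)\le\sup_{\mathcal X}R^*\le C\min\Big(1,\frac n{r^2}\Big),$$
*where the supremum is over designs of codimension $r$ containing $\mathbf 1$, and $c,C>0$ depend only on $K$ and $\tau$. The unbiased estimator $\widehat V$ attains the upper bound when $r\ge\max(r_0,\sqrt n)$. Moreover, every design with $m_*\le Lr/n$ has*
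$$R^*\ge c'\min\Big(1,\frac{n}{r^2\log(en/r)}\Big),$$
*where $c'>0$ depends only on $\tau$ and $L$.*

*(ii) Along any sequence of designs with $r/\sqrt n\to\infty$ and any sequence of matrices $A$, including model comparisons, $R^*\to0$ if and only if $\lambda\to0$. In that case $R(\widehat V)\to0$.*

*Proof.* In (i) we have $\|Q\|\le\sigma_{\mathrm m}^{-2}$ and $Q_{ii}\ge\tau\sigma_{\mathrm m}^{-2}$. Hence $\|A\|\le(2\tau\sigma_{\mathrm m}^2)^{-1}$ and $|A_{ii}|\ge Q_{ii}/2\ge\tau(2\sigma_{\mathrm m}^2)^{-1}$. It follows that $\lambda\le\tau^{-4}/n$ and $\rho\ge\tau^4$.

Lemma 3.1 gives the upper bound for $r\ge\max(r_0,\sqrt n)$. For smaller $r$, the ratio $n/r^2$ is bounded below and the estimator $0$ has risk one.

The first inequality of Lemma 3.2 gives $\lambda\le C'R^*$, with $C'$ depending on $\tau$. The second then gives $R^*\ge c''/(1+J)$. This proves the bound for designs with $m_*\le Lr/n$, since $m_*\ge r/n$ always. Applied to the block design, it proves the lower bound on the supremum for $r\le n/2$. For $r>n/2$ the bound $R^*\ge c/n$ suffices.

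Part (ii) follows from Lemma 3.1 and $R^*\ge c\lambda^2$. ∎

*Remark 3.* The condition on the predictive variances holds with $\tau=1/2$ for the model of Sivula et al. (2022). It also holds for every prior whose marginal variances are at most a constant times $\sigma_{\mathrm m}^2$.

## 4 Examples

**Common mean.** For $\mathcal X=\operatorname{span}(\mathbf 1)$ we get $G=0$, $\nu_3=(n-1)(n-2)/n$ and
$$\det\Gamma=\frac{(n-1)^2(n-2)^2(n-3)}{4n^2(n+1)} .$$
This recovers the condition $n\ge4$. For the normal location model, $\widehat V$ is symmetric in the observations. Symmetric unbiased estimators are unique here (Halmos, 1946), so $\widehat V$ is the estimator of Sivula et al. (2022).

**Pairs.** Take $r=n/2$ pairs, each with its own mean. The residuals have the same distribution for the errors $\varepsilon$ and $-\varepsilon$ when these are i.i.d., so no function of the residuals can estimate $\kappa_3$. With $\bar y_j$ and $s_j^2$ the sample mean and variance of pair $j$, however,
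$$Z_3=3\sum_j\bar y_j(s_j^2-s^2),\qquad \mathrm E Z_3=\tfrac32(r-1)\kappa_3 .$$
This is Anscombe's (1961) statistic for heteroscedasticity, which here measures skewness. Two pairs suffice for an unbiased estimator of $V$. For the models of Proposition 3.3(i), its relative mean squared error is $O(1/n)$.

**Unreplicated factorials.** In a $2^k$ factorial experiment, assume only that the highest-order interaction vanishes, so that $r=1$. For $k=2$ the design is exceptional. For every $k\ge3$, the LOO-CV variance of every model (2) has an unbiased estimator, although there is a single residual degree of freedom.

## 5 Discussion

The unbiased estimator of Sivula et al. (2022) needs very little of the common mean assumption. One linear restriction on four or more means suffices, with one exception. Accuracy needs more. For the models of Proposition 3.3(i), uniformly consistent estimation is possible for all designs exactly when $r/\sqrt n\to\infty$. In that range, unbiasedness costs at most a constant factor in worst-case risk. For model comparison in the same range, $\lambda$ decides whether a consistent standard error exists, and it can be computed before the data are seen.

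The results have limits. The errors must share their first four moments, and the hyperparameters must be fixed. The estimator can be negative, and truncating it at zero lowers the risk but introduces bias. We have not optimised the constants, and the proof gives a large $r_0$. The rate is exact for the least favourable design and exact up to a logarithm for designs with $m_*=O(r/n)$. Designs with very unequal leverages may allow faster rates.

## Appendix A. Proofs for the lemmas

We use the classical Fischer inner product on polynomials in $t\in\mathbb R^n$, defined by $\langle F,F'\rangle=F(\partial)F'(0)$. It has the following standard properties:

- Monomials are orthogonal, and $\langle t^\alpha,t^\alpha\rangle=\alpha!$.
- Orthogonal changes of variables preserve it.
- Multiplication by $a\cdot t$ is adjoint to the directional derivative $\partial_a$.
- If $F$ is homogeneous of degree $k$, then $\langle F,(u\cdot t)^k\rangle=k!\,F(u)$.

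Let $p_k(t)=\sum_it_i^k$. The first four cumulants of $t\cdot y$ are $\mu\cdot t$, $\sigma^2p_2$, $\kappa_3p_3$ and $\kappa_4p_4$. Hence every homogeneous quartic $T$ satisfies
$$24\,\mathrm E\,T(y)=\big\langle T,\;(\mu\cdot t)^4+6\sigma^2(\mu\cdot t)^2p_2+3\sigma^4p_2^2+4\kappa_3(\mu\cdot t)p_3+\kappa_4p_4\big\rangle. \tag{10}$$

Call a polynomial *invariant* if it is unchanged by every orthogonal map that fixes $\mathcal X$ pointwise. The invariant polynomials are exactly the polynomials in $Ht$ and $p_2$. Averaging over this group, written $F\mapsto\bar F$, is the orthogonal projection onto them.

Finally, let $S=\{i:m_i>0\}$. This is the union of the supports of the vectors in $\mathcal X^\perp$.

### A.1 Proof of Lemma 2.1

Apply a uniformly random orthogonal transformation of $\mathcal X^\perp$ to $My$. The $i$th coordinate of the result has odd moments zero, second moment $m_is^2$, and fourth moment $3m_i^2s^4r/(r+2)$. Therefore $Z_k=p_k-\bar p_k$. Since $a\cdot t$ is invariant for $a\in\mathcal X$,
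$$W_x=F_x-\bar F_x,\qquad\text{where } F_x=(a\cdot t)p_3+\tfrac14a_0p_4 .$$
So $W_x$ is orthogonal to all invariant polynomials, including the first three terms in (10). Thus
$$\mathrm E\,W_x(y)=\tfrac16\langle W_x,F_{(\kappa_3\mu,\kappa_4)}\rangle=\tfrac16\langle W_x,W_{(\kappa_3\mu,\kappa_4)}\rangle .$$
It remains to show that
$$\langle W_x,W_{x'}\rangle=6\,\Gamma x\cdot x'. \tag{11}$$

We have $\langle Z_k,Z_k\rangle=\langle Z_k,p_k\rangle=k!\,\nu_k$. Similarly, $\langle(a\cdot t)Z_3,Z_4\rangle=\langle(a\cdot t)Z_3,p_4\rangle=24\,a\cdot z$. By adjointness,
$$\langle(a\cdot t)Z_3,(a'\cdot t)Z_3\rangle=6\nu_3\,a\cdot a'+\langle\partial_aZ_3,\partial_{a'}Z_3\rangle .$$
With $D_a=\operatorname{diag}(a)$,
$$\partial_aZ_3=3t^\top\big(D_a-HD_aH-(m\cdot a)M/r\big)t .$$
Derivatives along $\mathcal X$ commute with averaging. In the last inner product we may therefore replace $\partial_{a'}Z_3$ by $\partial_{a'}p_3=3t^\top D_{a'}t$. As $\langle t^\top Ut,t^\top U't\rangle=2\operatorname{tr}UU'$, that inner product equals $6\,Ga\cdot a'$. These identities give (11). ∎

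### A.2 Proof of Lemma 2.2

By (11), it suffices to show that $F_x$ is not invariant when $x\ne0$. Suppose that it is.

The vectors with support exactly $S$ form a dense open subset of $\mathcal X^\perp$. Since the design is not exceptional, $|S|\ge4$, and we can choose such a vector $v$ that is not proportional to a permutation of $(1,1,-1,-1,0,\dots,0)$. Put $q_k(u)=\sum_iv_iu_i^k$.

The polynomial $F_x$ is unchanged by reflection in the hyperplane $v^\perp=\{q_1=0\}$, so $\partial_vF_x$ vanishes there. As $a\cdot v=0$, this says
$$3(a\cdot u)\,q_2(u)+a_0\,q_3(u)=0\qquad\text{whenever }q_1(u)=0 .$$

If $a_0=0$, then $a\cdot u$ is a nonzero linear form on $v^\perp$, so $q_2$ vanishes on that hyperplane. It is then a product of two linear forms and has rank at most two. But its rank is $|S|\ge4$. We may therefore scale $x$ so that $a_0=-3$, which gives
$$q_3(u)=(a\cdot u)\,q_2(u)\qquad\text{whenever }q_1(u)=0. \tag{12}$$
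Form a graph on $S$ by joining distinct $i$ and $j$ when $v_i+v_j\ne0$.

*Case 1: the graph is disconnected.* Then $v$ takes exactly two values on $S$, and they are opposite. By the choice of $v$, we can scale it to have at least three entries $1$ and at least one entry $-1$. Let $u$ equal $2,2,-1$ at three of the former positions, $3$ at one of the latter, and zero elsewhere. Then $q_1(u)=q_2(u)=0$ and $q_3(u)=-12$, contradicting (12).

*Case 2: the graph is connected.* For an edge $ij$, take $u=v_je_i-v_ie_j$. Then
$$q_1(u)=0,\qquad q_2(u)=v_iv_j(v_i+v_j)\ne0,\qquad q_3(u)=(v_j-v_i)\,q_2(u).$$
So (12) gives $(a_i-1)/v_i=(a_j-1)/v_j$. By connectedness, $a_i=1+cv_i$ on $S$ for some constant $c$.

From now on take $u$ supported on $S$. By (12), the polynomial
$$p_1q_2-q_3=q_1\sum_{j<k}u_ju_k-\sum_{i<j<k}(v_i+v_j+v_k)\,u_iu_ju_k$$
vanishes on $\{q_1=0\}$. Hence $q_1$ divides the last sum. That sum has degree at most one in each variable, while $q_1$ has degree one in every variable. The quotient is therefore constant, and by homogeneity it is zero. Thus $v_i+v_j+v_k=0$ for all distinct $i,j,k\in S$. Since $|S|\ge4$, all $v_i$ with $i\in S$ are equal and hence zero, a contradiction. ∎

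### A.3 Proof of Lemma 2.3

*Reduction to polynomials.* Suppose that $T_0$ is unbiased for $\sigma^4$ under all i.i.d. errors with four moments. Take $\varepsilon=\xi+\xi'$, where the $\xi_i$ are i.i.d., centred and finitely supported, and $\xi'\sim\mathrm N(0,I)$ is independent of $\xi$. Every $t\in\mathbb R^n$ is an atom of some such $\xi$. So $T_0$ is integrable under every $\mathrm N(t,I)$, and $T_1(t)=\mathrm E\,T_0(t+\xi')$ is smooth. For real $h$,
$$\mathrm E\,T_1\big(h(\mu+\xi)\big)=(1+h^2\operatorname{Var}\xi_1)^2 .$$
The left side is a finite sum, so we may compare Taylor coefficients of $h^4$. This shows that the quartic term $T$ of the Taylor series of $T_1$ at zero is unbiased for $\sigma^4$ under finitely supported errors.

The triples $(\sigma^2,\kappa_3,\kappa_4)$ of such errors contain an open set. By (10), for all $\mu\in\mathcal X$,
$$T\perp(\mu\cdot t)^4,\ (\mu\cdot t)^2p_2,\ (\mu\cdot t)p_3,\ p_4,\qquad\text{and}\qquad\langle T,p_2^2\rangle=8. \tag{13}$$

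*An invariant polynomial.* We have $e_i\in\mathcal X$ for $i\notin S$, so the indicator vector $\mathbf 1_S$ lies in $\mathcal X$. We claim that
$$F=p_4-c\,(\mathbf 1_S\cdot t)\,p_3$$
is invariant, with $c=4/3$ if $|S|\le3$ and $c=1$ for the $2\times2$ layout. The coordinates outside $S$ are invariant, so it suffices to check this with all power sums taken over $S$.

In at most three variables, Newton's identity gives $6p_4-8p_1p_3=3p_2^2-6p_1^2p_2+p_1^4$, which is invariant.

For the $2\times2$ layout, write $t=u+hv$, where $v=(1,1,-1,-1)$ and $u_1+u_2=u_3+u_4=p_1/2$. With $D=u_1u_2-u_3u_4$, the parts of $p_3$ and $p_4$ that are odd in $h$ are $-6hD$ and $-6hp_1D$. So $p_4-p_1p_3$ is even in $h$, and the claim follows.

*Conclusion.* Write $F=F_4(Ht)+F_2(Ht)\,p_2+F_0\,p_2^2$, with $F_k$ homogeneous of degree $k$. Evaluating at a unit vector $v\in\mathcal X^\perp$ gives $F_0=p_4(v)>0$. Powers of linear forms span the homogeneous polynomials, so (13) gives $\langle T,F\rangle=8F_0>0$. But the definition of $F$ together with (13) gives $\langle T,F\rangle=0$. ∎

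### A.4 Proof of Lemma 3.1

By scaling, let $\sigma=1$. In this proof, $\lesssim$ hides constants that depend only on $K$. Put
$$N=|A\mu|^2+\|A\|_F^2,\qquad \Delta=\sqrt n/r+\sqrt\lambda .$$
Note that $r^{-1/2}\le\sqrt n/r\le1$ and $|m|^2\le r$. By (5) and (9),
$$V=\sum_i\operatorname{Var}\big(2(A\mu)_i\varepsilon_i+A_{ii}\varepsilon_i^2\big)+2\sum_{i\ne j}A_{ij}^2\ge N/K .$$
Since $\widehat V$ is unbiased, it suffices to show that $\operatorname{sd}(\widehat V)\lesssim N\Delta$. We will use two consequences of (9): for $k\le6$, $\sum_i|\mu_i|^k\lesssim n$ and $\sum_im_i|\mu_i|^k\lesssim r$.

*Step 1: the coefficients.* We have $\sum_{i,j}H_{ij}^2=n-r$, and $0\preceq H^{\circ k}\preceq I$ by the Schur product theorem. Hence
$$\nu_3\ge r-3,\qquad \nu_4\ge r-9,\qquad \|G\|\le3 .$$
Also
$$|z_i|\le(1-H_{ii}^3)+\sum_{j\ne i}H_{ij}^2+3m_i\le7m_i .$$
So $|z|\le7\sqrt r$ and $\nu_3\le7r$. For $r\ge r_0$, the least eigenvalue of $\Gamma$ is therefore at least $(r-9)/4-7\sqrt r\ge r/8$.

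We have $\|B\|=\lambda\|A\|_F^2$ and $\operatorname{tr}B\le\|A\|_F^2$. The definitions then give
$$|\gamma|+|g_0|\lesssim N,\qquad |g|\lesssim\sqrt\lambda\,N,\qquad |g\cdot\mu|\lesssim\|A\|_F|A\mu|\le N .$$
The solution $x=(a,a_0)$ in (8) thus satisfies $|a|+|a_0|\lesssim N/r$.

The first component of (7) reads $\nu_3a=g-Ga-a_0Hz$. Take its norm and its inner product with $\mu$, and use $|\mu|\lesssim\sqrt n\le r$ and $|z\cdot\mu|\lesssim r$. Altogether,
$$r|a|\lesssim N\Delta,\qquad |a|+|a_0|+|a\cdot\mu|\lesssim N/r. \tag{14}$$

*Step 2: normal errors.* Let $y\sim\mathrm N(\mu,I)$. We use two standard facts. The first is the Gaussian Poincaré inequality, $\operatorname{Var}T\le\mathrm E|\nabla T|^2$. The second is that $\|T\|_{L^4}\le3^{k/2}\|T\|_{L^2}$ for polynomials of degree $k$ (Janson, 1997, Chapter 5). By Hölder's inequality, the second implies, for degrees at most four,
$$\operatorname{sd}(TT')\lesssim\|T\|_{L^2}\operatorname{sd}(T')+\|T'\|_{L^2}\operatorname{sd}(T). \tag{15}$$

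Direct computation of the means and the Poincaré inequality give the following bounds:

- $s^2$ has mean $1$ and standard deviation $\lesssim r^{-1/2}$.
- $y^\top By$ has mean at most $N$ and variance at most $4\|B\|\,\mathrm E\,y^\top By\le4\lambda N^2$.
- For $k=3,4$, both $p_k(y)$ and $p_k(\hat y)$ have variance $\lesssim n$.
- For $k=1,2$, the sum $\sum_im_i\hat y_i^k$ has absolute mean $\lesssim r$ and variance $\lesssim r$.

By (15), $\operatorname{sd}(\widehat V_0)\lesssim N\Delta$ and $\operatorname{sd}(Z_k)\lesssim\sqrt n$. Under normal errors $\mathrm EZ_k=0$, so (14) and (15) give $\operatorname{sd}(W_x)\lesssim N\sqrt n/r$. Hence $\operatorname{sd}(\widehat V)\lesssim N\Delta$ for normal errors.

*Step 3: comparison with general errors.* For a homogeneous quartic $T$, put $w(T)=\sum_i\nabla T(e_i)$. We claim that
$$\operatorname{Var}T(\mu+\varepsilon)\lesssim\operatorname{Var}_{\mathrm N(\mu,I)}T+|w(T)|^2. \tag{16}$$

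Expand $T(\mu+u)=\sum_\alpha c_\alpha\prod_i\mathrm{He}_{\alpha_i}(u_i)$ in monic Hermite polynomials. The normal variance is $\sum_{\alpha\ne0}\alpha!\,c_\alpha^2$. For $|\alpha|=4$, the $c_\alpha$ are the monomial coefficients of $T$, so
$$w_j(T)=\sum_{i\ne j}c_{3e_i+e_j}+4c_{4e_j}.$$

Let $P_\alpha$ be the product, over the support of $\alpha$, of the centred variables $\mathrm{He}_{\alpha_i}(\varepsilon_i)-\mathrm E\,\mathrm{He}_{\alpha_i}(\varepsilon_i)$. The means of $\mathrm{He}_1,\mathrm{He}_2,\mathrm{He}_3$ are $0,0,\kappa_3$. Therefore
$$T(\mu+\varepsilon)-\mathrm E\,T(\mu+\varepsilon)=\sum_{\alpha\ne0}c_\alpha P_\alpha+\kappa_3\sum_j\big(w_j(T)-4c_{4e_j}\big)\varepsilon_j .$$
The $P_\alpha$ have second moments $\lesssim1$ and are orthogonal when their supports differ. At most six indices $\alpha$ share a support. This proves (16).

*Step 4: bounding $w(\widehat V)$.* For positive semidefinite $U$,
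$$|w(s^2\,y^\top Uy)|=\frac2r\,|Md_U+Um|\le\frac2r\big(\operatorname{tr}U+\sqrt r\,\|U\|\big).$$
Taking $U=B$ and $U=M/r$ gives $|w(\widehat V_0)|\lesssim N/\sqrt r$. Taking $U=H\operatorname{diag}(m)H$ and $U=M/r$ shows that the last two terms of $Z_4$ contribute $\lesssim1$ to $|w(Z_4)|$. Its first two terms contribute the vector $4\cdot\mathbf 1-4HH^{\circ3}\mathbf 1$. So $|w(Z_4)|\lesssim\sqrt n$.

Finally,
$$w\big((a\cdot y)Z_3\big)=\nu_3a+\sum_ia_i\nabla Z_3(e_i).$$
Comparing monomial coefficients gives $\sum_i|\nabla Z_3(e_i)|^2\le\frac32\langle Z_3,Z_3\rangle=9\nu_3$. By the Cauchy–Schwarz inequality, this vector has norm $\lesssim r|a|$.

Now (14) gives $|w(\widehat V)|\lesssim N\Delta$. With (16) and Step 2, this proves the lemma. ∎

### A.5 Proof of Lemma 3.2

All constants in this proof are absolute. We use the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2), in the following form.

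Let $I_0,I_1\subset[0,V_{\max}]$ be intervals at distance at least $D$. Take two priors on mechanisms whose marginal laws of $y$ have total variation distance at most $1/2$. Suppose that under prior $j$, with probability at least $7/8$, the mechanism lies in $\mathcal P_K$ and $V\in I_j$. Then
$$R^*\ge D^2/(32V_{\max}^2). \tag{17}$$
Indeed, the test that picks the interval nearer to the estimate errs with probability at least $1/4$ under one of the priors. With probability at least $1/8$, the mechanism then lies in $\mathcal P_K$ and the relative error is at least $D/(2V_{\max})$.

*The first bound.* Take normal errors. First compare $\sigma^2=1$ with $\sigma^2=1+n^{-1/2}$, both at $\mu=0$. Then, at $\sigma=1$, compare $\mu=0$ with a unit vector $\mu\in\mathcal X$ such that $|A\mu|=\|AH\|$. In both cases Pinsker's inequality bounds the total variation distance by $1/2$. The ratios of the two values of $V$ are $(1+n^{-1/2})^2$ and $1+2\lambda$. So (17) gives $R^*\gtrsim1/n+\lambda^2$.

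For the second bound we move a small amount of fourth cumulant from the means to the errors. The leading effect of this move is hidden by randomising the skewness of the means.

*Step 1: a family of densities.* Let $f_*$ be the density proportional to $(1+x^2)^{-5}$. Let $\chi$ be a smooth, even, compactly supported characteristic function, such as the normalised convolution square of an even bump function. Let $k_{\alpha,\delta}$ be the real Schwartz function with
$$\int e^{itx}k_{\alpha,\delta}(x)\,dx=\chi(t)\exp\big\{\alpha(it)^3/6+\delta t^4/24\big\},$$
and put $f_{\alpha,\delta}=f_**k_{\alpha,\delta}$.

The ratio $f_*(x-u)/f_*(x)$ and its reciprocal are at most $32(1+u^2)^5$. Since $k_{0,0}$ is a probability density, for $|\alpha|,|\delta|\le1$ and $j\le4$ we obtain
$$f_{0,0}\gtrsim f_*,\qquad |f_{\alpha,\delta}-f_{0,0}|\lesssim(|\alpha|+|\delta|)f_*,\qquad |f^{(j)}_{\alpha,\delta}|\lesssim f_* .$$
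So there is $c_0>0$ such that, for $|\alpha|,|\delta|\le c_0$, the function $f=f_{\alpha,\delta}$ is a probability density comparable to $f_*$, with $|f^{(j)}/f|\lesssim1$ for $j\le4$. In particular, it satisfies the first two conditions of (9) when $K_0$ is large.

Its first four cumulants are $0,\sigma^2,\alpha,\kappa+\delta$, where $\sigma^2$ and $\kappa$ are constants. Its Fourier transform also shows that
$$\partial_\alpha f=-f^{(3)}/6,\qquad \partial_\delta f=f^{(4)}/24. \tag{18}$$

*Step 2: the priors.* Draw $\zeta\in\mathcal X^\perp$ from a density $\pi$ on that subspace, to be chosen in Step 4. Let $\alpha_i$ be $\zeta_i$ clipped to $[-c_0,c_0]$. Given $\zeta$, draw independent $\eta_i\sim f_{\alpha_i,-\delta}$ and set $\mu=H\eta$. Let the errors be i.i.d. with density $f_{0,\delta}$. Write $P_\delta$ for the marginal law of $y=H\eta+\varepsilon$. We will show that, for $0\le\delta\le c_0$,
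$$\mathrm{TV}(P_0,P_\delta)\lesssim\delta\sqrt{J_\pi},\qquad J_\pi=|m|^2+\sum_im_i\Pr(|\zeta_i|\ge c_0)+\mathrm E|\nabla\log\pi(\zeta)|^2. \tag{19}$$

*Step 3: proof of (19).* Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. For a fixed $\mu$ and a fixed tensor $U$ of order $k$, where $1\le k\le4$,
$$\big|\mathrm E\,[\,U\cdot D^k\varphi(\mu+\varepsilon)\,]\big|\lesssim\|U\|_F. \tag{20}$$
To see this, integrate by parts. The expectation becomes $\pm\mathrm E\big[\varphi\sum_\beta c_\beta\prod_i(f^{(\beta_i)}/f)(\varepsilon_i)\big]$, where $\sum_\beta c_\beta^2\le24\|U\|_F^2$. The factors with $\beta_i\ge1$ are bounded and centred. Products with different supports are therefore orthogonal, and boundedly many $\beta$ share a support. The Cauchy–Schwarz inequality gives (20).

Put $h_i=He_i$ and $v_i=Me_i$, so that $|v_i|^2=m_i$. By (18),
$$24\frac d{d\delta}\mathrm E\,\varphi(y)=\sum_i\mathrm E\,(\partial_{e_i}^4-\partial_{h_i}^4)\varphi=\sum_i\mathrm E\big(4\partial_{v_i}\partial_{h_i}^3+6\partial_{v_i}^2\partial_{h_i}^2+4\partial_{v_i}^3\partial_{h_i}+\partial_{v_i}^4\big)\varphi .$$
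Apart from the numerical factors, the tensors of the last three terms are orthogonal projections of $\sum_iv_i\otimes v_i\otimes e_i\otimes e_i$, whose norm is $|m|$. By (20), these terms contribute $\lesssim|m|$.

In the first term, condition on $\zeta$ and split the sum. The indices with $|\zeta_i|\ge c_0$ give a projection of the tensor $\sum_{|\zeta_i|\ge c_0}v_i\otimes e_i^{\otimes3}$. By (20) and Jensen's inequality, they contribute
$$\lesssim\Big\{\sum_im_i\Pr(|\zeta_i|\ge c_0)\Big\}^{1/2}.$$

For the remaining indices, let $\Phi(\zeta)=\mathrm E[\nabla\varphi(y)\mid\zeta]$. The construction defines $\Phi$ on all of $\mathbb R^n$, and it is bounded and Lipschitz. Almost surely no $|\zeta_i|$ equals $c_0$, and then (18) gives
$$\sum_{i:|\zeta_i|<c_0}\mathrm E\big[\partial_{v_i}\partial_{h_i}^3\varphi\mid\zeta\big]=6\sum_{i,j}M_{ij}\,\partial_i\Phi_j(\zeta).$$
The double sum is the divergence of $M\Phi$ within $\mathcal X^\perp$. Integrating by parts against $\pi$, the expectation of the right side is
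$$-6\,\mathrm E\big[\nabla\log\pi(\zeta)\cdot\Phi(\zeta)\big].$$
By (20) with $k=1$, its absolute value is $\lesssim\mathrm E|\nabla\log\pi(\zeta)|$.

Adding the three contributions, integrating in $\delta$ and taking the supremum over $\varphi$ proves (19).

*Step 4: the choice of $\pi$.* For a general design, take $\zeta\sim\mathrm N(0,\omega^2M)$ with $\omega^{-2}=2c_0^{-2}m_*\log(e/m_*)$. Then
$$|m|^2\le rm_*,\qquad \Pr(|\zeta_i|\ge c_0)\le m_*,\qquad \mathrm E|\nabla\log\pi|^2=r/\omega^2 .$$
So $J_\pi\lesssim rm_*\log(e/m_*)$.

For the block design, let $\zeta$ equal $c_0U_j$ on the first half of block $j$, $-c_0U_j$ on its second half, and zero outside the blocks. Here the $U_j$ are i.i.d. with density $\frac{15}{16}(1-u^2)^2$ on $(-1,1)$, which has Fisher information $10$. No clipping occurs, and
$$|m|^2=\frac r{2k},\qquad \mathrm E|\nabla\log\pi|^2=\frac{10r}{2kc_0^2}.$$
Since $k\ge n/(4r)$, we get $J_\pi\lesssim r^2/n$.

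In both cases, $\delta=c_1(1+J)^{-1/2}$ with a small enough constant $c_1$ gives $\mathrm{TV}(P_0,P_\delta)\le1/2$.

*Step 5: separation.* We have $\mu_i=h_i\cdot\eta$ with $|h_i|\le1$. Given $\zeta$, the $\eta_j$ are independent and centred with bounded sixth moments, so $\mathrm E\,\mu_i^6\lesssim1$. By Markov's inequality, the last condition of (9) holds with prior probability at least $15/16$ when $K_0$ is large.

The errors have $\kappa_3=0$, so (5) becomes
$$V=4\sigma^2\,\eta^\top B\eta+2\sigma^4\|A\|_F^2+(\kappa+\delta)\rho\|A\|_F^2 .$$
Given $\zeta$, the form $\eta^\top B\eta$ has mean $\sigma^2\operatorname{tr}B$, which depends on neither $\zeta$ nor $\delta$. Its variance is $\lesssim\|B\|_F^2\le\lambda\|A\|_F^4$. With probability at least $15/16$, $V$ is therefore within $C_1\sqrt\lambda\,\|A\|_F^2$ of its prior mean.

The prior means of $V$ at $0$ and at $\delta$ are $\lesssim\|A\|_F^2$ and differ by $\delta\rho\|A\|_F^2$. If $\delta\rho\ge4C_1\sqrt\lambda$, then (17) gives $R^*\gtrsim\delta^2\rho^2$, which is the required bound. Otherwise the required bound is negative once $C$ is large enough, and it holds trivially. ∎
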